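# Adaptive Gibbs samplers: how fast may the selection probabilities change?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Łatuszyński, Roberts and Rosenthal proved that an adaptive random scan Gibbs sampler with diminishing adaptation is ergodic if the nonadaptive sampler is uniformly ergodic and the selection probabilities stay away from zero. We replace both assumptions by one condition, which compares the total adaptation with the logarithm of the nonadaptive convergence rate. It allows subgeometric rates and selection probabilities tending to zero, and involves no drift function. When the selection probabilities converge, the relevant quantity is the product of their step size and their distance to the limit. If this product is $o(1/n)$, no convergence rate is needed at all. A counter-example shows that the conditions are sharp for geometric and all stretched exponential rates.

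## 1. Introduction

A random scan Gibbs sampler for a distribution $\pi$ on a product of $d$ spaces repeatedly picks a coordinate, according to selection probabilities $\alpha$, and redraws it from its conditional distribution. A good $\alpha$ depends on unknown features of $\pi$, so it is natural to learn it during the run. The resulting process is not Markov and need not converge to $\pi$.

The basic positive result is Theorem 4.2 of Łatuszyński, Roberts and Rosenthal [13]. It gives ergodicity under three hypotheses:

- the nonadaptive sampler is uniformly ergodic;
- $\alpha_{n,i}\ge\varepsilon>0$ for all $n$ and $i$;
- $|\alpha_n-\alpha_{n-1}|\to0$ in probability.

The first excludes even a correlated Gaussian target. The second prevents the algorithm from phasing out a coordinate that hardly matters. Some hypothesis of this kind is needed, however. The same paper refutes the claim of Levine and Casella [14] that $\alpha_n\to\beta$ suffices whenever the sampler with weights $\beta$ is ergodic.

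Beyond uniform ergodicity, the standard route is the containment condition of [15], usually checked with a drift function common to all the kernels. This is the approach of [4] and [13, Section 5], and of [3, 6] for subgeometric kernels; see [11] for a survey. For geometrically ergodic Gibbs samplers, Chimisov, Łatuszyński and Roberts [7, 8] obtained drift functions that work locally in $\alpha$. They proved convergence for modified algorithms that adapt only inside a prescribed set. Other results freeze the kernel outside a compact set [10] or assume that the adaptive process is tight [9].

We treat the unmodified algorithm, assuming only a convergence rate $r(k)$ for one nonadaptive sampler. Let $D_n$ be the relative change of the selection probabilities at step $n$, and let $\varepsilon_n$ be a lower bound for them. Roughly, our main theorem gives ergodicity when

$$D_1+\dots+D_n=o\bigl(\log (1/r(n\varepsilon_n))\bigr).$$

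The precise condition bounds $D_n$ by a monotone sequence. A second theorem improves it when $\alpha_n\to\beta$, and gives a correct version of the claim in [14]. In particular, each of the following almost sure bounds is sufficient, for $0\le\kappa<1$ and $v>0$.

| Rate $r(k)$ | If $\min_i\alpha_{n,i}\ge cn^{-\kappa}$ | If $\lVert\alpha_n-\beta\rVert\le Cn^{-v}$ |
|---|---|---|
| $O(e^{-ck^\zeta})$, $0<\zeta\le1$ | $D_n=o(n^{\zeta(1-\kappa)-1})$ | $D_n=o(n^{\zeta+v-1})$ |
| $O(k^{-s})$, $s>0$ | $D_n=o(1/n)$ | $D_n=o(n^{v-1})$ |
| arbitrarily slow | see Theorem 4.1 | $D_n=o(n^{v-1})$ |

In the first row, $o$ cannot be replaced by $O$. For the last column this holds when $v\le(1-\zeta)/2$; for larger $v$ the bound on $D_n$ is automatic.

The proofs use three classical devices: telescoping with a frozen parameter, as in [2]; weak Poincaré inequalities [17, 1]; and analytic continuation as a route to maximal inequalities, in the spirit of [18]. The main new step is an $L^2$ bound on the combined effect of all slowly adapting rules (Lemma 4.4).

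Section 2 fixes notation, and Section 3 presents the counter-example. Section 4 contains the main theorem, and Section 5 treats convergent selection probabilities. The counter-example is analyzed in Section 6.

## 2. Preliminaries

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ carry a countably generated $\sigma$-field, and let $P_i$ be the Gibbs update of coordinate $i$. Write $\Delta$ for the set of strictly positive probability vectors, and $\mathcal Y_\varepsilon=\{\alpha\in\Delta:\min_i\alpha_i\ge\varepsilon\}$. The sampler RSG($\alpha$) has kernel $P_\alpha=\sum_i\alpha_iP_i$. We write $P$ for the kernel with equal weights.

**Algorithm 2.1 (AdapRSG).** Start from $X_0\sim\nu$ and $\alpha_0\in\Delta$. At step $n\geq1$:

1. Choose $\alpha_n\in\Delta$ by any rule, possibly randomized, that depends on the past.
2. Draw a coordinate $i$ with probabilities $\alpha_n$.
3. Draw $X_n\sim P_i(X_{n-1},\cdot)$.

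Let $\mathcal F_n$ be generated by the first $n$ steps and by $\alpha_{n+1}$. Let $\pi_n$ be the law of $X_n$. Since $P_\alpha\le dP$,

$$\pi_n\le d^n\,\nu P^n. \tag{1}$$

We measure adaptation on the logarithmic scale:

$$\rho(\alpha,\alpha')=\max_i|\log\alpha_i-\log\alpha_i'|,\qquad D_n=\rho(\alpha_n,\alpha_{n-1}).$$

On $\mathcal Y_\varepsilon$ we have $\|\alpha-\alpha'\|_\infty\le\rho(\alpha,\alpha')\le\|\alpha-\alpha'\|_\infty/\varepsilon$.

Unmarked norms and inner products are those of $L^2(\pi)$, and $\sigma(f)=\|f-\pi(f)\|$. Each $P_i$ is self-adjoint with $0\le P_i\le I$. Hence the Dirichlet form $\mathcal E_\alpha(f)=\langle (I-P_\alpha)f,f\rangle$ satisfies

$$\|P_\alpha f\|^2\le\|f\|^2-\mathcal E_\alpha(f). \tag{2}$$

We write $\mathcal E$ for the form of $P$. We also use the seminorm

$$|f|_{\alpha,k}=\bigl(\|f\|^2-\|P_\alpha^kf\|^2\bigr)^{1/2}=\langle (I-P_\alpha^{2k})f,f\rangle^{1/2}.$$

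It increases with $k$ and is at most $\sigma(f)$.

Throughout, $P$ is assumed **ergodic**, that is, $\|P^k(x,\cdot)-\pi\|_{\rm TV}\to0$ for $\pi$-almost every $x$. Its rate is

$$r(k)=\sup_{0\le f\le1}\sigma(P^kf).$$

Since $r(k)^2\le\int\|P^k(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx)$, we have $r(k)\to0$. A geometrically ergodic reversible chain has a spectral gap [16], so in that case $r(k)$ decays exponentially.

Given a nonincreasing sequence $\varepsilon_n\in(0,1/d]$ with $n\varepsilon_n\to\infty$, put

$$k_n=\lceil n\varepsilon_n\rceil,\qquad \psi_n=\min\{k_n,\ \log(1/r(k_n))\}.$$

Then $\psi_n\le n$ and $\psi_n\to\infty$.

## 3. A counter-example

The counter-example in [13] is a staircase on which the selection probabilities react at once to the current state. We add long holding times and a third coordinate, so that a slow rule also has time to react.

Fix exponents $0<\zeta\le1$, $0\le v\le u<1$ and $0\le\kappa<1$ such that

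$$v\kappa=0,\qquad 1-u-v=\zeta(1-\kappa). \tag{3}$$

Put $R=1/(1-u)$, $p=vR$, $q=\kappa R$ and $s=(u-v-\kappa)R$. Then $0\le p<1$, $s\ge0$, and

$$R=1+p+s+q,\qquad \zeta=\frac{1-p}{1+p+s}.$$

**Example 3.1.** Let $e_1,e_2,e_3$ be the unit vectors of $\mathbb Z^3$. Let $i(k)=1$ for even $k$ and $i(k)=2$ for odd $k$. The state space is the path

$$H_{k_0}=0,\qquad H_k'=H_k+e_{i(k)},\qquad H_{k+1}=H_k'+e_3\qquad(k\ge k_0).$$

The target gives the *heavy* state $H_k$ and the *light* state $H'_k$ masses proportional to

$$h_k=\exp(-c_1k^{1-p})\quad\text{and}\quad \ell_k=10^{-3}k^{-s}h_k,$$

respectively. Here $c_1>0$ is small and $k_0$ is large.

Describe $\alpha$ by $y=(\log\alpha_1,\log\alpha_2)$, with the maximum norm, and put

$$y^{(k)}=-(10+q\log k)\,(1,1)+(-1)^kk^{-p}\,(1,-1).$$

Start at $H_{k_0}$ with $y=y^{(k_0)}$, and use the following rule.

- At a light state, leave $y$ unchanged.
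- At $H_k$, if $\|y-y^{(k)}\|_\infty\le5k^{-p}$, move $y$ straight towards $y^{(k)}$ by $k^{-p-s-q}$, stopping on arrival.
- At $H_k$, if $\|y-y^{(k)}\|_\infty>5k^{-p}$, *reset* $y$ to $y^{(k)}$.

**Proposition 3.2.** *The constants $c_1,k_0$ can be chosen so that, for some $c,C>0$, the following hold.*

1. *$r(k)\le C\exp(-ck^\zeta)$.*
2. *Almost surely, for all large $n$, we have $D_n\le Cn^{-u}$ and $\min_i\alpha_{n,i}\ge cn^{-\kappa}$. If $\kappa=0$, then also $\rho(\alpha_n,\beta)\le Cn^{-v}$ for a fixed $\beta\in\Delta$.*
3. *$X_n\to\infty$ almost surely. In particular, $\|\pi_n-\pi\|_{\rm TV}\to1$.*

The proof is given in Section 6.

**Remark 3.3.** Our theorems ask for almost sure bounds on $D_n$. Without uniform ergodicity, convergence in probability is not enough, even for a geometrically ergodic sampler.

Label the states of the planar staircase of [13] by $x=0,1,\dots$, and take $\pi(x)\propto0.9^x$. Then $P$ is a lazy walk with constant drift towards $0$, and so is geometrically ergodic. Call a step a *push* if it gives probability $0.9$ to the coordinate joining $x$ to $x+1$. A push has drift at least $(0.81-0.1)/1.9>1/3$.

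Let $n_k=10^{3k+1}$, and draw $J_k$ uniformly from $\{k+1,\dots,2k\}$. Push during $(n_k-10^{J_k+1},\,n_k-10^{J_k}]$, and use equal weights at all other times. Each time in $(n_{k-1},n_k]$ is a push with probability at most $1/k$, so $D_n\to0$ in probability. By Azuma's inequality, with probability tending to one the $k$th run of pushes ends above $2\cdot10^{J_k}$. Hence $X_{n_k}\to\infty$ in probability.

## 4. Ergodicity: the general case

### 4.1. Adaptive random scan Gibbs samplers

**Theorem 4.1.** *Let $P$ be ergodic, and let $\varepsilon_n$ and $\psi_n$ be as in Section 2. Let $w_n>0$ be nonincreasing, and assume that:*

- *(a) almost surely, $\alpha_n\in\mathcal Y_{\varepsilon_n}$ for all large $n$, and $D_n/w_n\to0$;*
- *(b) $w_1+\dots+w_n=O(\psi_n)$.*

*Then $\|\pi_n-\pi\|_{\rm TV}\to0$ in each of the following cases.*

- *(S1) $\nu\ll\pi$.*
- *(S2) $\inf_n\varepsilon_n>0$, and $X_0=x_0$ lies outside a $\pi$-null set.*
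- *(S3) $\pi$ has a density with respect to a product of $\sigma$-finite measures, and $X_0=x_0$ lies outside a $\pi$-null set.*

*The null sets depend neither on the rule nor on $\alpha_0$.*

**Remark 4.2.**

1. The choices $w_n=n^{\zeta(1-\kappa)-1}$ and $w_n=1/n$ give the middle column of the table in Section 1.
2. Suppose that $P$ is geometrically ergodic and $\varepsilon_n$ is of order $n^{-\kappa}$. Then $\|\alpha_n-\alpha_{n-1}\|_\infty=o(\varepsilon_n^2)$ almost surely is sufficient. The case $\kappa=0$ contains the ergodicity statement of [13, Theorem 4.2] for all rules whose adaptation diminishes almost surely. Remark 3.3 shows that this restriction cannot be dropped.
3. Take $v=0$ in Proposition 3.2 and $w_n=n^{-u}$. By (3), condition (b) holds, and $D_n=O(w_n)$. So $D_n=o(w_n)$ cannot be relaxed to $D_n=O(w_n)$, for any $\zeta\in(0,1]$ and $\kappa\in[0,1)$.
4. For polynomial and slower rates we do not determine the exact threshold. Letting $\zeta\downarrow0$ shows that, for polynomial rates, $o(1/n)$ cannot be replaced by $O(n^{-u})$ with $u<1$.

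The proof rests on three lemmas. The first bounds the dependence of $P_\alpha^kf(x)$ on $\alpha$, pointwise in $x$ and with a constant that does not grow with $k$.

**Lemma 4.3.** *Let $\beta\in\Delta$, let $k\ge1$, and let $f$ be bounded and measurable. Put $C_1=9d\,2^{d+1}$. There is a bounded measurable $\Gamma\ge0$ with $\|\Gamma\|\le C_1|f|_{\beta,k}$ such that*

$$|P_\alpha^kf(x)-P_{\alpha'}^kf(x)|\le\rho(\alpha,\alpha')\,\Gamma(x)$$

*for all $x$ and all $\alpha,\alpha'$ within $\rho$-distance $1/20$ of $\beta$.*

*Proof.* Put $Q_i=I-P_i$, so that $Q_i^2\le Q_i$. For $z\in\mathbb C^d$ with $\|z\|_\infty\le1$, define

$$T_z=\sum_i\beta_i(1+z_i/8)\,Q_i,\qquad S_z=I-T_z.$$

For complex $\varphi\in L^2(\pi)$ we have $\operatorname{Re}\langle T_z\varphi,\varphi\rangle\ge\frac78\mathcal E_\beta(\varphi)$. We also have

$$\|T_z\varphi\|\le\tfrac98\sum_i\beta_i\|Q_i\varphi\|\le\tfrac98\,\mathcal E_\beta(\varphi)^{1/2}.$$

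As $\frac74-\frac{81}{64}>\frac14$, it follows that $\|S_z\varphi\|^2\le\|\varphi\|^2-\frac14\mathcal E_\beta(\varphi)$. Summing this inequality, and summing (2), gives

$$\sum_{j\ge0}\mathcal E_\beta(S_z^j\varphi)\le4\|\varphi\|^2,\qquad \sum_{j<k}\mathcal E_\beta(P_\beta^jf)\le|f|_{\beta,k}^2 .$$

Now $S_z^*=S_{\bar z}$ and $S_z^k-P_\beta^k=\sum_{j<k}S_z^{k-1-j}(S_z-P_\beta)P_\beta^j$. By Cauchy–Schwarz,

$$|\langle(S_z^k-P_\beta^k)f,\varphi\rangle|\le\frac18\sum_{j<k}\mathcal E_\beta(P_\beta^jf)^{1/2}\,\mathcal E_\beta(S_{\bar z}^{k-1-j}\varphi)^{1/2}\le|f|_{\beta,k}\|\varphi\|.$$

Pointwise on $\mathcal X$, the function $S_z^kf-P_\beta^kf$ is a polynomial $\sum_{\mathbf m\ne0}z^{\mathbf m}f_{\mathbf m}$ with bounded measurable coefficients. Cauchy's formula on the torus $|z_i|=1$ gives $\|f_{\mathbf m}\|\le|f|_{\beta,k}$.

We have $P_\alpha=S_z$ for $z_i=8(\alpha_i/\beta_i-1)$. For $\alpha,\alpha'$ as in the statement, the corresponding $z,z'$ have maximum norm at most $1/2$, and $\|z-z'\|_\infty\le9\rho(\alpha,\alpha')$. So we may take

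$$\Gamma=9\sum_{\mathbf m\neq0}|\mathbf m|\,2^{1-|\mathbf m|}\,|f_{\mathbf m}|.$$

The norm bound follows from $\sum_{\mathbf m}|\mathbf m|2^{1-|\mathbf m|}=d\,2^{d+1}$. ∎

The next lemma is the key step. One function bounds the outcome of every rule that obeys given limits on speed and amplitude, and its error depends on their product.

**Lemma 4.4.** *Put $C_0=4C_1$. Let $\beta\in\Delta$, $b_1\ge\dots\ge b_L>0$ and $a_2,\dots,a_L\ge0$. Suppose that*

$$\eta:=C_0\Bigl(b_1^2+\sum_{m=2}^La_mb_m\Bigr)^{1/2}\le1.$$

*For each measurable $f:\mathcal X\to[0,1]$ there is a measurable $g$ with*

$$P_\beta^Lf\le g\le1,\qquad\|g-P_\beta^Lf\|\le\eta\,|f|_{\beta,L},$$

*such that, for every rule, every initial law and every time $n$,*

$$\mathbb E[f(X_{n+L})\mathbf 1_A\mid\mathcal F_n]\le g(X_n).$$

*Here $A$ is the event that $\rho(\alpha_{n+m},\beta)\le b_m$ for $1\le m\le L$ and $D_{n+m}\le a_m$ for $2\le m\le L$.*

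*Proof.* Take $n=0$ to simplify notation. Let $A_t$ be the event that the constraints hold for $m\le t$. Then $A_t\in\mathcal F_{t-1}$, and $A_0$ is the whole space.

By induction on $t\le L$ we construct, for every bounded measurable $f\ge0$, a bounded measurable function $U_tf\ge P_\beta^tf$ with

$$\mathbb E[f(X_t)\mathbf 1_{A_t}\mid\mathcal F_0]\le U_tf(X_0),\qquad\|U_tf-P_\beta^tf\|\le\eta|f|_{\beta,t}. \tag{4}$$

Note that (4) implies $\|U_tf\|\le2\|f\|$. We start from $U_0f=f$, and at the end we take $g=\min(1,U_Lf)$.

Cut $\{1,\dots,t\}$ into consecutive intervals $[s_j,t_j]$ as follows. Put $s_0=1$, and let $s_{j+1}$ be the first $m\in(s_j,t]$, if any, with $a_{s_j+1}+\dots+a_m>b_m$. Put $\omega_m=b_m$ if $m$ is one of the $s_j$, and $\omega_m=a_m$ otherwise. Since $b_m$ is nonincreasing,

$$\sum_{m=s_j}^{t_j}\omega_m\le2b_{s_j},\qquad b_{s_{j+1}}^2\le\sum_{s_j<m\le s_{j+1}}a_mb_m. \tag{5}$$

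Let $F_j=P_\beta^{t-t_j}f$. Define $Y_0=P_\beta^tf(X_0)$ and

$$Y_m=P_{\alpha_m}^{t_j-m}F_j(X_m)\qquad(s_j\le m\le t_j).$$

Then $Y_m\ge0$ and $Y_t=f(X_t)$. For $s_j\le m\le t_j$,

$$\mathbb E[Y_m\mid\mathcal F_{m-1}]-Y_{m-1}=\bigl(P_{\alpha_m}^{t_j-m+1}-P_{\alpha'}^{t_j-m+1}\bigr)F_j(X_{m-1}),$$

where $\alpha'=\beta$ if $m=s_j$, and $\alpha'=\alpha_{m-1}$ otherwise.

Let $\Gamma_m$ be the function that Lemma 4.3 provides for $F_j$ and $k=t_j-m+1$. As $b_1\le1/20$, on $A_m$ the last display is at most $\omega_m\Gamma_m(X_{m-1})$. Since $A_m\subset A_{m-1}$ and all terms are nonnegative,

$$\mathbb E[Y_m\mathbf 1_{A_m}\mid\mathcal F_{m-1}]\le\bigl(Y_{m-1}+\omega_m\Gamma_m(X_{m-1})\bigr)\mathbf 1_{A_{m-1}}.$$

By the induction hypothesis, the first part of (4) therefore holds with

$$U_tf=P_\beta^tf+\sum_{m=1}^t\omega_m\,U_{m-1}\Gamma_m .$$

Put $l_j=t_j-s_j+1$. The sum $\sum_j|F_j|_{\beta,l_j}^2$ telescopes to $|f|_{\beta,t}^2$. Using $\|U_{m-1}\Gamma_m\|\le2C_1|F_j|_{\beta,l_j}$ and (5), we obtain

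$$\|U_tf-P_\beta^tf\|\le4C_1\sum_jb_{s_j}|F_j|_{\beta,l_j}\le4C_1\Bigl(\sum_jb_{s_j}^2\Bigr)^{1/2}|f|_{\beta,t}\le\eta|f|_{\beta,t}.\qquad∎$$

The third lemma transfers the rate of $P$ to other weights. It is the usual weak Poincaré argument [17, 1], combined with a comparison of Dirichlet forms as in [7, Theorem 6].

**Lemma 4.5.** *If $n\varepsilon_n\ge1$, $\alpha\in\mathcal Y_{\varepsilon_n}$ and $0\le f\le1$, then for all $L$,*

$$\sigma(P_\alpha^Lf)\le e^{-L\psi_n/(16n)}\sigma(f)+e^{-\psi_n/2}.$$

*Proof.* Let $\lambda=\psi_n/(4k_n)\le1/4$. Splitting the spectrum of $I-P$ at $\lambda$ gives

$$\sigma^2(f)\le\lambda^{-1}\mathcal E(f)+(1-\lambda)^{-2k_n}r(k_n)^2\le\lambda^{-1}\mathcal E(f)+e^{-\psi_n}.$$

Also $\mathcal E_\alpha\ge\varepsilon_n\mathcal E$ and $\varepsilon_n\lambda\ge\psi_n/(8n)$. So (2) yields

$$\sigma^2(P_\alpha f)-e^{-\psi_n}\le\Bigl(1-\frac{\psi_n}{8n}\Bigr)\bigl(\sigma^2(f)-e^{-\psi_n}\bigr).$$

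Since $0\le P_\alpha f\le1$, this inequality can be iterated. ∎

Now define

$$G_{\theta,N}=\{\alpha_m\in\mathcal Y_{\varepsilon_m}\text{ and }D_m\le\theta w_m\text{ for all }m>N\}.$$

These events increase with $N$. By (a), $\mathbb P(G_{\theta,N})\to1$ as $N\to\infty$, for every $\theta>0$.

**Proposition 4.6.** *Assume (b). For every $\gamma\in(0,1)$ there are $\theta>0$ and $N_0$ with the following property. For each $N\ge N_0$ there is a sequence $\xi_n\to0$ such that, for all large $n$, every measurable $f:\mathcal X\to[0,1]$ admits a measurable $g:\mathcal X\to[0,1]$ with*

$$\mathbb E[f(X_n)\mathbf 1_{G_{\theta,N}}\mid\mathcal F_N]\le g(X_N),\qquad\pi(g)\le\pi(f)+\gamma,\qquad\sigma(g)\le\xi_n. \tag{6}$$

*None of these objects depends on the rule or on the starting values.*

*Proof.* Choose $B$ with $w_1+\dots+w_n\le B\psi_n$ for large $n$. Set

$$M=3^d,\qquad\eta=\frac\gamma{5M},\qquad\delta=\frac\eta{3C_0},\qquad K=16\log(1/\eta).$$

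Take $\theta>0$ so small that

$$\theta w_1\le\delta^2/2,\qquad4\theta KB\le\delta^2,\qquad2\theta B\delta^{-2}\log(2M)\le1/(16K). \tag{7}$$

Fix any $N$, let $n$ be large, and write $\psi=\psi_n$.

*Step 1: blocks of time.* Call an interval $(t,t']$ *short* if $\theta\sum_{t<m\le t'}w_m\le\delta^2$. We cut $(N,n]$ into short intervals at times $n=n_0>n_1>\dots>n_J=N$.

Let $L=\lceil Kn/\psi\rceil\le2Kn/\psi$ and $J_0=\lfloor n/(2L)\rfloor$. Put $n_j=n-jL$ for $j\le J_0$. For $m>n/2$, monotonicity gives $w_m\le2B\psi/n$, so these intervals are short by (7).

Cut $(N,n_{J_0}]$ greedily into short intervals. All but one of them have $\theta\sum w_m>\delta^2/2$. Hence

$$\frac\psi{4K}-1\le J_0\le\psi,\qquad J-J_0\le1+2\theta B\psi/\delta^2. \tag{8}$$

*Step 2: cells of selection probabilities.* Partition $\Delta$ into cells according to the integer vector $(\lfloor\delta^{-1}\log\alpha_i\rfloor)_{i\le d}$. In each of the finitely many cells that meet $\mathcal Y_{\varepsilon_n}$, pick a representative $c\in\mathcal Y_{\varepsilon_n}$. Let $c(\alpha)$ be the representative of the cell containing $\alpha$.

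Write $c\sim c'$ if the two integer vectors differ by at most one in each entry. Each $c$ has at most $M$ such neighbors, itself included.

Let $G^t\in\mathcal F_t$ be the event that the constraints defining $G_{\theta,N}$ hold for $N<m\le t+1$. Put $c_j=c(\alpha_{n_j+1})$ for $j\ge1$. On $G^{n_j}$, the selection probabilities travel a distance at most $\delta^2$ between times $n_{j+1}+1$ and $n_j+1$. So they stay within $2\delta$ of $c_{j+1}$, and $c_j\sim c_{j+1}$ if $j\geq1$.

Lemma 4.4 therefore applies on $(n_{j+1},n_j]$, on each event $\{c_{j+1}=c\}$. We take $\beta=c$, $b_m=2\delta$, and the speed bounds given by $\theta w$. Its constant is at most $3C_0\delta=\eta$.

*Step 3: backward recursion.* Put $f_{0,c}=f$. Let $g_{j,c}$ be the function that Lemma 4.4 associates with $f_{j,c}$ on $(n_{j+1},n_j]$, with $\beta=c$. Then put

$$f_{j+1,c}=\max_{c'\sim c}g_{j,c'}.$$

All these functions take values in $[0,1]$. By Step 2 and induction on $j<J$,

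$$\mathbb E[f(X_n)\mathbf 1_{G^n}\mid\mathcal F_{n_{j+1}}]\le\mathbf 1_{G^{n_{j+1}}}\;g_{j,c_{j+1}}(X_{n_{j+1}}). \tag{9}$$

For finitely many functions $\varphi_i$ we have

$$\sigma(\max_i\varphi_i)\le\sum_i\sigma(\varphi_i),\qquad\pi(\max_i\varphi_i)\le\max_i\pi(\varphi_i)+\sum_i\sigma(\varphi_i). \tag{10}$$

The first inequality follows from $2\sigma^2(\varphi)=\iint(\varphi(x)-\varphi(x'))^2\pi(dx)\pi(dx')$. The second follows from $\varphi_i\le\pi(\varphi_i)+|\varphi_i-\pi(\varphi_i)|$.

Put $\sigma_0=1/2$, $\sigma_{j+1}=M\max_c\sigma(g_{j,c})$ and $\mu_j=\max_c\pi(f_{j,c})$. Then $\sigma(f_{j,c})\le\sigma_j$. Lemma 4.4 and (10) give, for all $j<J$,

$$\mu_{j+1}\le\mu_j+\eta\sigma_j+\sigma_{j+1},\qquad\sigma_{j+1}\le2M\sigma_j.$$

For $j<J_0$, Lemma 4.5 and the choice of $K$ give the stronger bound

$$\sigma_{j+1}\le2M\eta\,\sigma_j+Me^{-\psi/2}.$$

Since $2M\eta\le1/2$, it follows that $\sigma_j\le\frac12(2M\eta)^j+2Me^{-\psi/2}$ for $j\le J_0$. By (8),

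$$\sum_{j=1}^{J_0}\sigma_j\le2M\eta+2M\psi e^{-\psi/2},\qquad\sigma_{J_0}\le3Me^{-\psi/(8K)}.$$

This decay outweighs the growth over the remaining blocks. Indeed, by (7) and (8),

$$\sum_{j=J_0}^J\sigma_j\le2(2M)^{J-J_0}\sigma_{J_0}\le12M^2e^{-\psi/(16K)}.$$

Hence, uniformly in $f$, as $n\to\infty$ we have $\sigma_J\to0$ and

$$\mu_J\le\pi(f)+\frac\eta2+2\sum_{j=1}^J\sigma_j\le\pi(f)+\bigl(4M+\tfrac12\bigr)\eta+o(1).$$

Finally, let $g$ be the maximum of $f_{J,c}$ over the cells that meet $\mathcal Y_{\varepsilon_{N+1}}$. The number of these cells does not depend on $n$. Since $(4M+\frac12)\eta<\gamma$, (6) follows from (9) and (10). ∎

*Proof of Theorem 4.1.* Let $\phi_N$ be the density of the absolutely continuous part of $\pi_N$ with respect to $\pi$, and let $\tau_N$ be the mass of its singular part. Apply (6) to $f=\mathbf 1_A$. For every $T>0$,

$$\pi_n(A)\le\mathbb P(G_{\theta,N}^c)+\tau_N+\pi(A)+\gamma+T\xi_n+\int_{\{\phi_N>T\}}\phi_N\,d\pi .$$

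Take the supremum over $A$, then let $n\to\infty$ and $T\to\infty$. This gives

$$\limsup_n\|\pi_n-\pi\|_{\rm TV}\le\gamma+\mathbb P(G_{\theta,N}^c)+\tau_N .$$

It remains to show that $\tau_N\to0$. In case (S1), $\tau_N=0$ by (1).

For a $\pi$-null set $Z$, write $Z^*=\{x:P^k(x,Z)>0\text{ for some }k\ge0\}$. This set is $\pi$-null, and no $P_i$ can leave its complement.

*Case (S3).* Choose a null set $Z$ outside which the density of $\pi$ is positive and each $P_i$ draws its coordinate from the conditional density. Let $x_0\notin Z^*$.

If $i_1,\dots,i_N$ include every coordinate, then $P_{i_1}\cdots P_{i_N}(x_0,\cdot)$ is absolutely continuous with respect to the product measure. It does not charge $Z$, so it is absolutely continuous with respect to $\pi$. Thus $\tau_N$ is at most the probability that some coordinate has not been chosen by time $N$. This tends to zero by the conditional Borel–Cantelli lemma, because $\sum_n\varepsilon_n=\infty$.

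*Case (S2).* Let $\varepsilon=\inf_n\varepsilon_n$. Choose $m$ such that

$$W=\{x:\|P^m(x,\cdot)-\pi\|_{\rm TV}\le1/2\}$$

has positive measure. Apply Proposition 4.6 with $f=1-\mathbf 1_W$ and $\gamma=\pi(W)/3$, obtaining functions $g_{N,n}$. By Chebyshev's inequality, the set

$$Z=\{x:\inf_ng_{N,n}(x)>1-\gamma\text{ for some }N\ge N_0\}$$

is null. Let $x_0\notin Z^*$.

For $N'\ge N_0$, let $E=G_{\theta,N'}\cap\{X_n\notin W\text{ for all }n>N'\}$. By (6), $\mathbb P(E\mid\mathcal F_N)\le1-\gamma$ for all $N\ge N'$. Lévy's zero–one law gives $\mathbb P(E)=0$. Hence $X_n$ visits $W$ infinitely often, almost surely.

Let $S$ be a null set carrying the singular parts of all the measures $P^k(x_0,\cdot)$. By (1), $\tau_N\le\mathbb P(X_N\in S^*)$. Let $E'$ be the event that $X_n\in S^*$ for all $n$ and $\alpha_n\in\mathcal Y_\varepsilon$ for all $n>N'$. Since $P_\alpha\ge\varepsilon P$ on $\mathcal Y_\varepsilon$, for $k\ge N'$ we have on $\{X_k\in W\}$

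$$1-\mathbb P(E'\mid\mathcal F_k)\ge\varepsilon^mP^m(X_k,\mathcal X\setminus S^*)\ge\varepsilon^m/2 .$$

Lévy's law gives $\mathbb P(E')=0$. So the process leaves $S^*$ almost surely and never returns, and $\tau_N\to0$. ∎

### 4.2. Adaptive random scan Metropolis-within-Gibbs

Apart from case (S3), the proof used only that each $P_i$ is a $\pi$-reversible Markov kernel that is positive semidefinite on $L^2(\pi)$.

**Corollary 4.7.** *In cases (S1) and (S2), Theorem 4.1 holds for any fixed kernels $P_1,\dots,P_d$ with these properties.*

This covers the algorithm AdapRSMwG of [13] with Gaussian random walk proposals, whose Metropolis kernels are positive semidefinite [5, Lemma 3.1]. It also covers arbitrary fixed proposals, if each update is made lazy. We do not treat adaptation of the proposals themselves.

## 5. Ergodicity: the convergent case

We now turn to the setting of [14], in which $\alpha_n\to\beta$. Here the speed $D_n$ is discounted by the distance to the limit.

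**Theorem 5.1.** *Let $P$ be ergodic and let $\beta\in\Delta$. Define $\psi_n$ using the constant sequence $\varepsilon_n=\frac12\min_i\beta_i$. Let $b_n,w_n>0$ be nonincreasing, with $b_n\to0$. Assume that:*

- *(a) almost surely, $\rho(\alpha_n,\beta)\le b_n$ for all large $n$, and $b_nD_n/w_n\to0$;*
- *(b) either $w_1+\dots+w_n=O(\psi_n)$, or $w_n=1/n$.*

*Then $\|\pi_n-\pi\|_{\rm TV}\to0$ if $\nu\ll\pi$, or if $X_0=x_0$ lies outside a $\pi$-null set that does not depend on the rule. The same holds for the kernels of Corollary 4.7.*

**Remark 5.2.**

1. With $w_n=1/n$, no rate of convergence is assumed. Taking $b_n=n^{-1/2}$ shows that the claim of [14] becomes true if $\alpha_n\to\beta$ is strengthened to $\sqrt n\,\|\alpha_n-\beta\|_\infty\to0$ almost surely.
2. Suppose that a stochastic approximation rule is known to satisfy $D_n=O(n^{-u})$ and $\|\alpha_n-\beta\|_\infty\le n^{-u/2+o(1)}$ almost surely. If $u>2/3$, it is ergodic for every ergodic Gibbs sampler.
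3. Take $\kappa=0$ and $v>0$ in Proposition 3.2. Then $b_nD_n=O(n^{\zeta-1})$, so the $o$ in (a) cannot be replaced by $O$ under the first alternative in (b). Letting $\zeta\downarrow0$ shows that the exponent in $w_n=1/n$ is optimal, as are the exponents $1/2$ and $2/3$ above.

*Proof of Theorem 5.1.* Redefine

$$G_{\theta,N}=\{\rho(\alpha_m,\beta)\le b_m\text{ and }b_mD_m\le\theta w_m\text{ for all }m>N\}.$$

It suffices to prove Proposition 4.6 for these events. The proof of Theorem 4.1 in cases (S1) and (S2) then applies unchanged. We use Lemma 4.4 with the amplitudes $b_m$ and with $a_m=\theta w_m/b_m$.

Suppose first that $w_1+\dots+w_n=O(\psi_n)$. Keep the constants and blocks from the proof of Proposition 4.6, and choose $N_0$ with $b_{N_0}\le\delta$. Use a single cell, with representative $\beta$. On each short interval the constant in Lemma 4.4 is at most $\sqrt2\,C_0\delta\le\eta$. So Step 3 goes through as before.

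Now let $w_n=1/n$. Put $\eta=\min(\gamma,1/4)$, and choose $N_0$ and $\theta$ with $C_0^2(b_{N_0}^2+20\theta)\le\eta^2$. Define

$$n_0=n,\qquad n_{j+1}=\max(\lfloor n_j/20\rfloor,N),\qquad L_j=n_j-n_{j+1},$$

stopping at the first $J$ with $n_J=N$. The sum of $1/m$ over $(n_{j+1},n_j]$ is at most $20$, so Lemma 4.4 applies there with constant at most $\eta$. Starting from $f_0=f$, it yields functions with values in $[0,1]$ satisfying

$$f_{j+1}=P_\beta^{L_j}f_j+\varphi_j,\qquad0\le\varphi_j\le1,\qquad\|\varphi_j\|\le\eta\,|f_j|_{\beta,L_j}.$$

The first inequality in (6) holds with $g=f_J$.

For $t\in[0,1]$ we have

$$(1-t^{2L'})\,t^{2L}\le2L'(1-t)\,t^{2L}\le(L'/L)(1-t^{2L}).$$

By the spectral theorem, $|P_\beta^Lf|_{\beta,L'}\le(L'/L)^{1/2}|f|_{\beta,L}$. For $j+1<J$ we have $L_j\ge19L_{j+1}$, and therefore

$$|f_{j+1}|_{\beta,L_{j+1}}\le(19^{-1/2}+\eta)\,|f_j|_{\beta,L_j}\le\tfrac12|f_j|_{\beta,L_j}.$$

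Thus $\|\varphi_j\|\le\eta2^{-j-1}$. Since

$$g=P_\beta^{n-N}f+\sum_{j<J}P_\beta^{n_{j+1}-N}\varphi_j,$$

we obtain $\pi(g)\le\pi(f)+\gamma$.

Let $r_\beta(k)=\sup_{0\le f\le1}\sigma(P_\beta^kf)$, which tends to zero by Lemma 4.5. Then

$$\sigma(g)\le r_\beta(n-N)+\sum_{j<J}\min\{2^{-j},\,r_\beta(n_{j+1}-N)\}.$$

The right-hand side does not depend on $f$. It tends to zero by dominated convergence, since $n_{j+1}\to\infty$ for each fixed $j$. ∎

## 6. Proof of Proposition 3.2

Below, $c$ and $C$ denote positive deterministic constants that may change from line to line. We write $\asymp$ for equality up to such constants.

A line parallel to an axis meets the path in at most two points, and two such points are consecutive. So $P_\alpha$ is a nearest-neighbor walk. An edge $\{x,x'\}$ in direction $i$ has conductance

$$\pi(x)P_\alpha(x,x')=\alpha_i\,\frac{\pi(x)\pi(x')}{\pi(x)+\pi(x')}.$$

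For $c_1\le1/2$, both $A_k=1+\ell_k/h_k$ and $B_k=1+\ell_k/h_{k+1}$ lie in $[1,2]$.

**The nonadaptive rate.** For $0\le f\le1$, put

$$d_k=|f(H_k')-f(H_k)|+|f(H_{k+1})-f(H_k')|.$$

Then $\mathcal E(f)\ge c\sum_k\ell_kd_k^2$. For $i\le k\le m$, concavity gives $h_k\le h_i\exp(-cm^{-p}(k-i))$. By Young's convolution inequality,

$$\sum_{k\le m}h_k\Bigl(\sum_{i\le k}d_i\Bigr)^2\le Cm^{2p}\sum_{k\le m}h_kd_k^2\le Cm^{2p+s}\mathcal E(f).$$

Bounding the variance by $\|f-f(H_{k_0})\|^2$, we obtain

$$\sigma^2(f)\le Cm^{2p+s}\mathcal E(f)+C\exp(-cm^{1-p}).$$

Iterating (2) as in Lemma 4.5 gives

$$r(t)^2\le\exp(-ct/m^{2p+s})+C\exp(-cm^{1-p}).$$

The choice $m=\lceil t^{1/(1+p+s)}\rceil$ proves part 1.

**The drift of the adaptive process.** A *trial at level $k$* is one step from $H_k$, together with the ensuing stay at a light state, if there is one. During a trial $\alpha$ is constant and $\|y-y^{(k)}\|_\infty\le5k^{-p}$. Consequently

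$$e^{-16}k^{-q}\le\alpha_1,\alpha_2\le e^{-4}k^{-q},\qquad\alpha_3\ge0.9 .$$

By the series law for conductances, the trial ends at $H_{k+1}$ with probability $\mathcal C_k/h_k$ and at $H_{k-1}$ with probability $\mathcal C_{k-1}/h_k$. Here $\mathcal C_{k_0-1}=0$ and

$$\mathcal C_k=\ell_k\Bigl(\frac{A_k}{\alpha_{i(k)}}+\frac{B_k}{\alpha_3}\Bigr)^{-1}.$$

For large $k_0$, a trial therefore changes the level with probability between $ck^{-s-q}$ and $10^{-3}k^{-s-q}$.

The logarithms of $\ell_k/\ell_{k-1}$, $A_k/A_{k-1}$ and $B_k/B_{k-1}$ are all $O(c_1k^{-p}+s/k)$, with an absolute implied constant. Also, the derivative of $-\log(A_ke^{-t}+B_k/\alpha_3)$ in $t$ lies in $[1/3,1]$ when $e^t\le\alpha_3$. So, for small $c_1$, large $k_0$ and $k>k_0$,

$$\Bigl|\log\frac{\mathcal C_k}{\mathcal C_{k-1}}-\vartheta\log\frac{\alpha_{i(k)}}{\alpha_{i(k-1)}}\Bigr|\le\frac{k^{-p}}6\qquad\text{for some }\vartheta\in[1/3,1].$$

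Given that a trial changes the level, the mean change is $\tanh\bigl(\frac12\log(\mathcal C_k/\mathcal C_{k-1})\bigr)$. This is always at most $7k^{-p}$ in absolute value. It is at least $k^{-p}/5$ when $y=y^{(k)}$.

A *sojourn* is a maximal run of trials at one level. Call it *complete* if $y$ reaches $y^{(k)}$ during it. This takes at most $6k^{s+q}$ trials. So, given the past, a sojourn is incomplete with probability at most $0.006$.

Let $K_j$ be the level of the $j$th sojourn, and let $\mathcal G_j$ be the history up to its start. If $K_j=k_0$, then $K_{j+1}=k_0+1$. Otherwise $K_{j+1}-K_j=\pm1$ and

$$\tfrac1{10}K_j^{-p}\le\mathbb E[K_{j+1}-K_j\mid\mathcal G_j]\le7K_j^{-p}.$$

**The speed of escape.** We use the standard power transformation for such walks, going back to Lamperti [12]. The increments of $K_j^{1+p}$ have conditional means in $[1/10,C]$ and absolute values at most $CK_j^p$. Hence $\mathbb EK_j^{1+p}\le Cj$, and so $\mathbb EK_j^{2p}\le Cj^{2p/(1+p)}$.

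Since $2p/(1+p)<1$, the strong law for square-integrable martingales gives

$$K_j^{1+p}\asymp j\qquad\text{for all large }j,\text{ almost surely.} \tag{11}$$

A light state is left at each step with probability at least $0.45$. So the duration of the $j$th sojourn has conditional mean $\asymp K_j^{s+q}$ and conditional second moment at most $CK_j^{2(s+q)}$.

By (11) and the same strong law, in its conditional variance form, the first $j$ sojourns last a time $\asymp j^{R/(1+p)}$. Thus, almost surely, the level at time $n$ is $\asymp n^{1/R}$ for all large $n$. This proves part 3.

**Resets.** A reset can occur only at the start of a sojourn. Suppose that one occurs in sojourn $j$, with $K_j=k$ large. Let $j'<j$ index the last complete sojourn before it; the first sojourn is complete, so $j'$ exists.

Just before the reset, $y$ lies in the convex hull of the points $y^{(K_i)}$, $j'\le i<j$. One of these points is therefore farther than $5k^{-p}$ from $y^{(k)}$. However, if $|k'-k|\le k^{(1-p)/2}$ and $k$ is large, then

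$$\|y^{(k')}-y^{(k)}\|_\infty\le(k')^{-p}+k^{-p}+q|\log(k'/k)|\le5k^{-p}.$$

Hence $j-j'>K_j^{(1-p)/2}$, which by (11) exceeds a positive power of $j$.

On the other hand, the $\lceil2\log_2j\rceil$ sojourns preceding the $j$th are all incomplete with probability at most $j^{-2}$. By the Borel–Cantelli lemma, there are only finitely many resets, almost surely.

After the last reset, at level $k$ we have $D_n\le Ck^{-p-s-q}$ and $\min_i\alpha_{n,i}\ge ck^{-q}$. If $q=0$, we also have $\rho(\alpha_n,\beta)\le Ck^{-p}$, with $\beta=(e^{-10},e^{-10},1-2e^{-10})$. Since $k\asymp n^{1/R}$ and $(p+s+q)/R=u$, $q/R=\kappa$, $p/R=v$, part 2 follows. ∎
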